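# A Short Proof of the Error-Propagation Bounds for Inexact Hotelling's Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hotelling's deflation computes principal components one at a time, so an error in one component enters every later step. Liao, Kim, Barnum and Kyrillidis (2024) bounded this effect in two settings: *i)* an arbitrary sub-routine for the top eigenvector, where their bound contains a product of inverse relative eigengaps; and *ii)* power iteration, where a much longer argument replaces the product by a power of 8. We derive both theorems, with their original constants, from one short argument. It follows a single eigenvector through the computed matrices and adds up its movements, and Weyl's inequality is the only perturbation theorem it invokes. The argument also shows that the products and the powers of 8 can be deleted from both the hypotheses and the conclusions.

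## 1. Introduction

Principal Component Analysis (PCA) asks for the leading $K$ eigenvectors $u_1^*,\dots,u_K^*$ of a covariance matrix $\Sigma\in\mathbb R^{d\times d}$. The deflation method of Hotelling (1933) reduces this task to $K$ calls to a sub-routine $\texttt{PCA}(\cdot,t)$, which runs for $t$ iterations and returns a unit vector approximating the top eigenvector of its input:

$$
\Sigma_1=\Sigma,\qquad v_k=\texttt{PCA}(\Sigma_k,t),\qquad \mu_k=v_k^\top\Sigma_kv_k,\qquad \Sigma_{k+1}=\Sigma_k-\mu_kv_kv_k^\top. \tag{1}
$$

The matrix $\Sigma_k$ inherits the errors of the first $k-1$ calls. The question is how far these errors move $v_k$ from $u_k^*$.

Liao et al. (2024) answer it by comparing $\Sigma_k$ with the matrix that $k-1$ exact steps would have produced. They bound the eigenvector error by the matrix error divided by an eigengap, and then bound the next matrix error using the eigenvector error. Each pass through this loop costs an inverse gap, which leads to their Theorem 3.1. Their Theorem 4.1 lowers the cost to a constant for power iteration. Its proof needs five more lemmas, a second recurrence for the individual directions of the error, and a Neumann expansion.

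We avoid the loop by comparing $\Sigma_{i+1}$ only with $\Sigma_i$. An exact step changes one eigenvalue and preserves the eigenbasis, whatever errors $\Sigma_i$ already contains. Any movement of an eigenvector at step $i$ can therefore be charged to the $i$-th call alone. This gives the following results.

- Theorem 3.1 bounds the error in the $k$-th component by a weighted sum of the sub-routine errors, with ratios of eigenvalues as weights. The proof consists of two short lemmas and the triangle inequality. Theorem 3.1 of Liao et al. follows term by term (Corollary 3.2).
- Theorem 4.1 combines this with the textbook convergence estimate for power iteration. Theorem 4.1 of Liao et al. follows (Corollary 4.2), with no information needed about the direction of the errors.

**Related work.** The only earlier proofs of the two theorems that we know are those of Liao et al. (2024). Later analyses of parallel deflation (Liao et al., 2025; Su et al., 2026) and of sequential low-rank regression (Vandchali et al., 2025) also compare computed matrices with ideal ones. The last of these obtains similar products of inverse gaps.

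Other forms of stability of deflation are known. Parlett (1998, Section 5.1) studies the effect of one inexact subtraction on a remaining eigenvalue. Lin et al. (2021) prove backward stability of Hotelling's deflation with suitable shifts, with bounds polynomial in the number of steps. The usual conversion of a backward error into an eigenvector error divides by an eigengap, so it does not directly give the bounds below. For deflation by projection, which is a different algorithm, Allen-Zhu and Li (2016) and Jambulapati et al. (2024) prove guarantees with no exponential loss.

Several ingredients of our proof have precedents. Allen-Zhu and Li compare the eigenspaces of consecutive deflated matrices. Lin et al. control overlaps with deflated vectors through the distance to the shifted eigenvalues, as we do in (16). The observation that deflation errors have only a higher-order effect on the remaining directions is used for tensors by Anandkumar et al. (2014) and Mu et al. (2015). Equation (17) is the standard eigenvector equation for a rank-one update (Bunch et al., 1978), and dividing it by a gap is the elementary case of the argument of Davis and Kahan (1970). The splitting (8) and the ratio $r_k$ of Section 4 both occur in Liao et al. (2024).

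## 2. Setup and Notation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\ge\dots\ge\lambda_d(M)$. For unit vectors $a,b$, put

$$
\sin(a,b):=\|(I-aa^\top)b\|=\sqrt{1-(a^\top b)^2}=\|aa^\top-bb^\top\|. \tag{2}
$$

The last equality holds because $aa^\top-bb^\top$ has rank at most two, trace zero, and squared Frobenius norm $2-2(a^\top b)^2$. It shows that $\sin(\cdot,\cdot)$ satisfies the triangle inequality. Since $\|a-b\|^2=2-2a^\top b$, we also have

$$
\sin(a,b)\le\|a-b\|,\qquad\text{and}\qquad \|a-b\|\le\sqrt2\,\sin(a,b)\ \text{ if } a^\top b\ge0. \tag{3}
$$

**Setup.** We work under the same assumption as Liao et al. (2024).

**Assumption 2.1.** $\Sigma$ is real and symmetric, with eigenvalues $1=\lambda_1^*>\dots>\lambda_d^*>0$ and corresponding unit eigenvectors $u_1^*,\dots,u_d^*$.

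Set $\lambda_j^*=0$ for $j>d$. Fix $K\le d$ and define the gaps

$$
\mathcal T_j=\lambda_j^*-\lambda_{j+1}^*,\qquad \mathcal T=\min_{j\le K}\mathcal T_j .
$$

Thus $\mathcal T$ is their $\mathcal T_{K,\min}$, and $\mathcal T\le\mathcal T_j\le\lambda_j^*\le1$ for $j\le K$.

Let $\lambda_k=\lambda_1(\Sigma_k)$, and let $u_k$ be a corresponding unit eigenvector, with its sign chosen so that $u_k^\top u_k^*\ge0$. The error of the $k$-th call is measured by

$$
\delta_k=v_k-u_k,\qquad s_k=\sin(u_k,v_k)\le\|\delta_k\|.
$$

The matrices $\Sigma_k$ need not be positive semi-definite. Apart from the spectral theorem, we quote one result.

**Lemma 2.2** (Weyl, 1912). *If $M,M'\in\mathbb R^{d\times d}$ are symmetric, then $|\lambda_j(M)-\lambda_j(M')|\le\|M-M'\|$ for every $j$.*

## 3. Error Propagation for an Arbitrary Sub-routine

In this section the $v_k$ in (1) may be any unit vectors.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $k\le K$. If*

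$$
\sum_{i=1}^{k-1}\lambda_i^*s_i\le\frac{\mathcal T}{20}, \tag{4}
$$

*then*

$$
\|v_k-u_k^*\|\le\|u_k-u_k^*\|+\|\delta_k\|\le4\sum_{i=1}^{k-1}\frac{\lambda_i^*}{\lambda_k^*}\,s_i+\|\delta_k\|. \tag{5}
$$

**Corollary 3.2** (Liao et al., 2024, Theorem 3.1). *Let Assumption 2.1 hold. For every $k\le K$ such that*

$$
\sum_{i=1}^{k-1}\lambda_i^*\|\delta_i\|\prod_{j=i+1}^{k-1}\Big(3+\frac{2\lambda_j^*}{\mathcal T_j}\Big)\le\frac{\mathcal T}{20}, \tag{6}
$$

*we have*

$$
\|v_k-u_k^*\|\le\|u_k-u_k^*\|+\|\delta_k\|\le5\sum_{i=1}^{k}\frac{\lambda_i^*}{\lambda_k^*}\|\delta_i\|\prod_{j=i+1}^{k}\Big(3+\frac{2\lambda_j^*}{\mathcal T_j}\Big). \tag{7}
$$

Indeed, every product is at least $1$ and $s_i\le\|\delta_i\|$. Hence (6) implies (4), and (5) implies (7).

**Remark 1.** By Theorem 3.1, all $K$ outputs have error at most $\varepsilon$ as soon as

$$
\|\delta_i\|\le\frac{\min\{\varepsilon\lambda_K^*,\mathcal T\}}{20K}\qquad\text{for all } i\le K.
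$$

This is the tolerance in Corollary 3.2 of Liao et al. without its exponentially small factor.

**Remark 2.** The ratio of eigenvalues in (5) cannot be dropped. Take $\Sigma=\operatorname{diag}(1,\lambda)$ with $0<\lambda<1$, and $v_1=(\cos\theta,\sin\theta)^\top$. As $\theta\downarrow0$,

$$
\Sigma_2=\begin{pmatrix}0&-\theta\\-\theta&\lambda\end{pmatrix}+O(\theta^2),\qquad u_2=\begin{pmatrix}-\theta/\lambda\\1\end{pmatrix}+O(\theta^2).
$$

Thus $\|u_2-u_2^*\|\sim(\lambda_1^*/\lambda_2^*)s_1$.

### 3.1 Overview of the Proof

Write step $i$ as an exact deflation of the computed matrix, plus a remainder:

$$
\Sigma_{i+1}=(\Sigma_i-\lambda_iu_iu_i^\top)+F_i,\qquad F_i=\lambda_iu_iu_i^\top-\mu_iv_iv_i^\top. \tag{8}
$$

The exact part replaces the top eigenvalue by zero and keeps the others. By Weyl's inequality, the eigenvalue errors then simply add up.

**Lemma 3.3.** *Assume (4). Then $\|F_i\|\le2\lambda_i^*s_i$ for $i<k$, and*

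$$
|\lambda_j(\Sigma_i)-\lambda_{i+j-1}^*|\le\frac{\mathcal T}{10}\qquad(i\le k,\ j\le d). \tag{9}
$$

*In particular, $\|\Sigma_i\|\le1.1\lambda_i^*$ for $i\le k$.*

Every $\lambda_\ell^*$ with $\ell\ne k$ is at distance at least $\mathcal T$ from $\lambda_k^*$. So for $i\le k$, the eigenvalue $\lambda_{k-i+1}(\Sigma_i)$, which approximates $\lambda_k^*$, is simple. Let $w_i$ be a unit eigenvector for it. We may take

$$
w_1=u_k^*,\qquad w_k=u_k.
$$

The sequence $w_1,\dots,w_k$ thus joins the two vectors we want to compare, and it suffices to bound each of its steps.

**Lemma 3.4.** *Assume (4). Then for $i<k$,*

$$
\sin(w_i,w_{i+1})\le2.6\,\frac{\lambda_i^*}{\lambda_k^*}\,s_i .
$$

No gap appears here because, to first order, $w_i$ moves only toward $u_i$. The eigenvalue of $u_i$ has just been sent to zero, at distance about $\lambda_k^*$ from that of $w_i$. Motion in the other directions does involve $1/\mathcal T$, but it is of second order in $s_i$, and (4) absorbs this factor.

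Summing over $i$ gives Theorem 3.1. Appendix A contains the complete proofs.

## 4. Error Propagation for Power Iteration

Now let the sub-routine be $t$ steps of power iteration from a unit vector $x_{0,k}$, so that $v_k=\Sigma_k^tx_{0,k}/\|\Sigma_k^tx_{0,k}\|$. As in Liao et al. (2024), suppose that for some $c_0>0$,

$$
|x_{0,k}^\top u_k|\ge c_0^{-1}\qquad(k\le K). \tag{10}
$$

Define

$$
r_k=\frac{\lambda_{k+1}^*+\mathcal T_k/8}{\lambda_k^*-\mathcal T_k/8}=\frac{7\lambda_{k+1}^*+\lambda_k^*}{7\lambda_k^*+\lambda_{k+1}^*}<1.
$$

**Theorem 4.1.** *Let Assumption 2.1 and (10) hold. If*

$$
c_0\sum_{i=1}^{K-1}\lambda_i^*r_i^t\le\frac{\mathcal T}{20}, \tag{11}
$$

*then for every $k\le K$ we have $s_k\le c_0r_k^t$, and (5) holds.*

**Corollary 4.2** (Liao et al., 2024, Theorem 4.1). *Let Assumption 2.1 and (10) hold. If*

$$
\sum_{i=1}^{K-1}8^{K-i}\frac{\lambda_i^*}{\mathcal T_i}\,r_i^t\le\frac{\mathcal T}{140c_0}, \tag{12}
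$$

*then for every $k\le K$,*

$$
\|v_k-u_k^*\|\le3\sum_{i=1}^{k}8^{k-i}\frac{\lambda_i^*}{\lambda_k^*}\left(5\|\delta_i\|+\frac{7c_0}{\mathcal T_i}\Big(\frac{\lambda_{i+1}^*}{\lambda_i^*}\Big)^t\right). \tag{13}
$$

Indeed, (12) implies (11) because $\mathcal T_i\le1$, and (5) implies (13) term by term.

**Remark 3.** The original theorem imposes two further lower bounds on $t$, one of which involves every gap in the spectrum. Neither is needed here. Also, its printed form of (12) has $r_k$, with a free index $k$, where its proof uses the summation index. Requiring the printed form for every $k$ implies (12), by choosing $k$ to maximize $r_k$. Corollary 4.2 therefore covers both readings.

**Corollary 4.3.** *Let Assumption 2.1 and (10) hold, and let $0<\varepsilon\le1$. If*

$$
t\ge\max_{k\le K}\frac{\log\big(20c_0K/(\varepsilon\mathcal T)\big)}{\log(1/r_k)}, \tag{14}
$$

*then $\min_\pm\|\pm v_k-u_k^*\|\le\varepsilon$ for every $k\le K$.*

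**Remark 4.** The corresponding iteration count in Corollary 4.2 of Liao et al. has an additional term of order $K-k$ in the numerator.

### 4.1 Overview of the Proof

The only task is to verify (4), which we do by induction. If the first $k-1$ calls were accurate, Lemma 3.3 shows that the top eigenvalue of $\Sigma_k$ dominates all the others in absolute value. Power iteration then makes the $k$-th call accurate too. Appendix B gives the details.

## 5. Conclusion and Future Work

Both error-propagation theorems of Liao et al. (2024) follow from tracking one eigenvector through consecutive deflated matrices. Under (4), the errors accumulate additively for every sub-routine, so the exponential factors in the earlier bounds come from the analysis rather than from the algorithm.

The minimum gap still appears in the hypothesis (4). For clustered eigenvalues, a natural next step is to track an invariant subspace in place of $w_i$. It would also be worth testing whether the same approach removes the products in the regression bounds of Vandchali et al. (2025).

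## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.3

For $i\le k$, put $\eta_i=2\sum_{\ell<i}\lambda_\ell^*s_\ell$, so that $\eta_i\le\mathcal T/10$ by (4). We show by induction on $i$ that

$$
|\lambda_j(\Sigma_i)-\lambda_{i+j-1}^*|\le\eta_i\qquad(j\le d). \tag{15}
$$

This gives (9), and also $\|\Sigma_i\|\le\lambda_i^*+\mathcal T/10\le1.1\lambda_i^*$. The case $i=1$ is trivial. Suppose that (15) holds for some $i<k$.

The symmetric matrix $\lambda_iI-\Sigma_i$ annihilates $u_i$, and the part of $v_i$ orthogonal to $u_i$ has norm $s_i$. Therefore

$$
|\lambda_i-\mu_i|=|v_i^\top(\lambda_iI-\Sigma_i)v_i|\le2\|\Sigma_i\|s_i^2 .
$$

By (4), $s_i\le\mathcal T/(20\lambda_i^*)\le1/20$. Using (2), we get

$$
\|F_i\|\le|\lambda_i|\,\|u_iu_i^\top-v_iv_i^\top\|+|\lambda_i-\mu_i|\le1.1\lambda_i^*s_i(1+2s_i)\le2\lambda_i^*s_i .
$$

Let $q_1=u_i,q_2,\dots,q_d$ be an orthonormal eigenbasis of $\Sigma_i$, ordered by decreasing eigenvalue. The matrix $M=\sum_{j=2}^d\lambda_{i+j-1}^*q_jq_j^\top$ has $\lambda_j(M)=\lambda_{i+j}^*$ for all $j\le d$, since $\lambda_{i+d}^*=0$. By (8),

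$$
\Sigma_{i+1}-M=\sum_{j=2}^d\big(\lambda_j(\Sigma_i)-\lambda_{i+j-1}^*\big)q_jq_j^\top+F_i .
$$

This matrix has norm at most $\eta_i+2\lambda_i^*s_i=\eta_{i+1}$, so Weyl's inequality gives (15) for $i+1$. ∎

### A.2 Proof of Lemma 3.4

Fix $i<k$ and put $a=\lambda_i^*s_i/\lambda_k^*$, so that $s_i\le a$. Let $\sigma$ be the eigenvalue of $\Sigma_{i+1}$ belonging to $w_{i+1}$. By (9), $|\sigma-\lambda_k^*|\le\mathcal T/10$, and hence $\sigma\ge0.9\lambda_k^*$.

The vectors $u_i$ and $w_i$ are orthonormal eigenvectors of $\Sigma_i$. Let $Q=I-u_iu_i^\top-w_iw_i^\top$ be the projection onto the span of the remaining eigenvectors. By (2),

$$
\sin(w_i,w_{i+1})\le|u_i^\top w_{i+1}|+\|Qw_{i+1}\| .
$$

*The component along $u_i$.* By (8), $\Sigma_{i+1}u_i=F_iu_i$. Taking the inner product with $w_{i+1}$ gives $\sigma\,u_i^\top w_{i+1}=w_{i+1}^\top F_iu_i$. Hence

$$
|u_i^\top w_{i+1}|\le\frac{\|F_i\|}{\sigma}\le\frac{2\lambda_i^*s_i}{0.9\lambda_k^*}\le2.3\,a. \tag{16}
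$$

Splitting $v_i$ into its parts along and orthogonal to $u_i$, we also obtain $|v_i^\top w_{i+1}|\le2.3a+s_i\le3.3a$.

*The remaining components.* By (1), the equation $\Sigma_{i+1}w_{i+1}=\sigma w_{i+1}$ reads

$$
(\Sigma_i-\sigma I)w_{i+1}=\mu_i\,(v_i^\top w_{i+1})\,v_i . \tag{17}
$$

Apply $Q$, which commutes with $\Sigma_i$. By (9), each eigenvalue of $\Sigma_i$ on the range of $Q$ is within $\mathcal T/10$ of some $\lambda_\ell^*$ with $\ell\ne k$. Its distance from $\sigma$ is therefore at least $0.8\,\mathcal T$. Moreover, $|\mu_i|\le\|\Sigma_i\|\le1.1\lambda_i^*$, and $\|Qv_i\|\le s_i$ because $Qu_i=0$. Since $\lambda_i^*s_i\le\mathcal T/20$ by (4), it follows that

$$
\|Qw_{i+1}\|\le\frac{1.1\lambda_i^*s_i}{0.8\,\mathcal T}\cdot3.3a\le\frac{1.1\cdot3.3}{16}\,a\le0.3\,a .
$$

Adding this to (16) gives $\sin(w_i,w_{i+1})\le2.6a$. ∎

### A.3 Proof of Theorem 3.1

The first inequality in (5) is the triangle inequality. For the second, recall that $w_1=u_k^*$, $w_k=u_k$ and $u_k^\top u_k^*\ge0$. By (3) and Lemma 3.4,

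$$
\|u_k-u_k^*\|\le\sqrt2\,\sin(w_1,w_k)\le\sqrt2\sum_{i=1}^{k-1}\sin(w_i,w_{i+1})\le4\sum_{i=1}^{k-1}\frac{\lambda_i^*}{\lambda_k^*}\,s_i ,
$$

because $2.6\sqrt2<4$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $k\le K$, and assume inductively that $s_i\le c_0r_i^t$ for all $i<k$. Then (11) gives (4), so (5) holds by Theorem 3.1. Also, (9) with $i=k$ gives

$$
\lambda_k\ge\lambda_k^*-\frac{\mathcal T_k}{8}>0,\qquad |\lambda_j(\Sigma_k)|\le\lambda_{k+1}^*+\frac{\mathcal T_k}{8}\le r_k\lambda_k\quad(j\ge2).
$$

The part of $\Sigma_k^tx_{0,k}$ orthogonal to $u_k$ thus has norm at most $(r_k\lambda_k)^t$. By (10), its part along $u_k$ has norm at least $\lambda_k^t/c_0>0$. So $v_k$ is well defined and $s_k\le c_0r_k^t$, which completes the induction. ∎

### B.2 Proof of Corollary 4.3

By (14), $c_0r_k^t\le\varepsilon\mathcal T/(20K)$ for all $k\le K$. Thus (11) holds, and Theorem 4.1 gives $s_k\le\varepsilon\mathcal T/(20K)$. By (3), (5) and $\mathcal T\le\lambda_k^*$,

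$$
\min_\pm\|\pm v_k-u_k^*\|\le\sqrt2\,s_k+\|u_k-u_k^*\|\le4\sum_{i=1}^k\frac{\lambda_i^*}{\lambda_k^*}s_i\le\frac{4K}{\lambda_k^*}\cdot\frac{\varepsilon\mathcal T}{20K}\le\varepsilon .
$$

∎
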